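# An Exchange Theorem for Constrained Triangulations of Planar Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-crossing edge sets of a planar point set do not form a matroid in general. We prove a local substitute for the matroid axiom, assuming that no three points are collinear. A non-crossing set $Y$ can be extended to at least the size of any other non-crossing set $X$, with every new edge lying in the convex hull of a connected union of at most three edges of $X$ and four edges of $Y$. The theorem involves no weights and holds in the presence of obstacles.

We apply it to every metric in which straight segments are shortest paths. There is then one constrained triangulation whose $k$-th shortest edge is within a factor 24 of optimal for every $k$. The factor 40 is achieved in polynomial time, provided that the metric can be evaluated. This gives a constant-factor approximation for the minimum weight triangulation of a polygon with holes, and for minimum weight triangulation under the crossing metric of any finite set of lines.

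## 1 Introduction

Cheng and Xu [CX95] modeled triangulations as the bases of a *constrained independence system*. In such a system, an independent set $Y$ can be augmented whenever a larger independent set $X$ exists. In a matroid the new element can be taken from $X$, but here nothing is said about where it comes from. Cheng and Xu showed that their axioms still give a perfect matching between any two bases, and hence a lower bound for the minimum weight triangulation. They pointed out that an efficient algorithm needs some property that these axioms miss. They also asked for stronger matching theorems and for applications to the minimization problem.

We find a property that suffices for approximation. The new edges can always be found *near* $X$ and $Y$, in a sense that uses only convexity and connectivity (Theorem 2). All the missing edges can be added at once, so errors do not accumulate.

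The consequence is a matching theorem with weights. An edge is *light* if every edge crossing it is longer. When the light edges form a triangulation, it can be matched to any other triangulation so that no edge is longer than its partner [CX95, AAC+96]. We show that, up to a factor 24, a triangulation with this property always exists. With the factor 40 it can be computed in polynomial time. We assume that no three points are collinear and that the weights come from a metric that is additive along straight segments. Any non-crossing set of edges may be prescribed, however long they are.

Constant approximation ratios were known for point sets without obstacles, under Euclidean and $\ell_p$ lengths [LK98, RW18, Apx26]. We do not improve the best constants for that case. We know of no earlier constant ratio for polygons with holes or for the crossing metric, about which Har-Peled and Indyk asked [HI00]. In both settings, a bounded region may contain arbitrarily many points that are far from one another, which obstructs arguments based on grids and packing. Our proof uses neither.

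Section 2 states a weighted exchange condition and derives the matching theorem from it. Section 3.1 develops a counting tool, and Section 3.2 proves the exchange theorem. Section 3.3 introduces weights, and Section 3.4 gives the algorithm. Related work is discussed in Section 4.

## 2 Independence systems with bounded exchange

Let $(E,\mathcal J)$ be an independence system with non-negative weights $w$. Write $\|X\|$ for the largest weight in $X$, with $\|\emptyset\|=0$. The two conditions of [CX95] say that all bases have the same cardinality and that all circuits have two elements. We add a third, with parameters $\alpha$ and $\beta$.

**Condition(3).** For all $X,Y\in\mathcal J$ there is $Z\in\mathcal J$ such that $Y\subseteq Z$, $|Z|\ge|X|$ and $\|Z-Y\|\le\alpha\|X\|+\beta\|Y\|$.

A matroid satisfies condition(3) with $\alpha=1$ and $\beta=0$. From now on we assume $\alpha,\beta\ge1$.

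Let $r(t)$ be the largest cardinality of an independent set $X$ with $\|X\|\le t$. Condition(3) provides an operation **Extend**$(Y,t)$, which returns an independent set $Z\supseteq Y$ with
$$|Z|\ge r(t),\qquad \|Z-Y\|\le\alpha t+\beta\|Y\|.$$
We apply it with geometrically increasing thresholds, as is customary in incremental approximation [LNRW10].

> Algorithm **Scale**
>
> Input: $(E,\mathcal J)$ and $w$
>
> Output: a base $B_s$
>
> $t:=0$; $B_s:=$ **Extend**$(\emptyset,0)$;
>
> while some element has weight greater than $t$ do
>
> $\qquad t:=2\beta\cdot\min\{w(e):w(e)>t\}$;
>
> $\qquad B_s:=$ **Extend**$(B_s,t)$
>
> end while

**Theorem 1** *Under condition(3), algorithm **Scale** calls **Extend** at most $|E|+1$ times and returns a base $B_s$. For every base $B$, there is a perfect matching between $B_s$ and $B$ such that $w(e)\le4\alpha\beta\,w(e')$ whenever $e\in B_s$ is matched with $e'\in B$.*

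**Proof** Each iteration raises $t$ beyond the weight of a further element. At the end, $r(t)$ is the largest cardinality of any independent set, so $B_s$ is a base. By condition(3), all bases have this cardinality.

We claim that $\|B_s\|\le2\alpha t$ after each call. This holds for $t=0$. Each iteration multiplies $t$ by at least $2\beta$. So, in terms of the new threshold, $\|B_s\|\le\alpha t/\beta$ before the call, and the new elements weigh at most $2\alpha t$.

Let $\lambda$ be the $k$-th smallest weight in $B$, and consider the first call with $t\ge\lambda$. Then $t\le2\beta\lambda$ and $r(t)\ge k$. After this call, $B_s$ has at least $k$ elements of weight at most $4\alpha\beta\lambda$. It remains to match the two bases in sorted order. □

**Remark.** For triangulations, the triangle inequality alone is not enough. Take a convex pentagon $abcde$. Put $a,c,d$ at mutual distance 1, put $b,e$ at distance $\epsilon$, and put all other pairs at distance $1/\epsilon$. This is a metric. A triangulation without $be$ loses a factor $1/\epsilon$ on its lighter diagonal. A triangulation with $be$ loses the same factor on its heavier diagonal, compared with $\{ac,ad\}$. □

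## 3 Applications in triangulations

Let $S$ be a set of $n$ points, no three of them collinear. An *edge* is a segment between two points of $S$. Two distinct edges *cross* if their interiors meet. Fix a non-crossing set $C$ of edges, the *constraints*, and let $\Omega$ be a union of bounded faces of the plane graph $(S,C)$. Faces are open and contain no point of $S$.

Let $E$ consist of the edges whose interiors lie in $\Omega$, and let $\mathcal J$ be the collection of non-crossing subsets of $E$. By Euler's formula, $(E,\mathcal J)$ is a constrained independence system. Its bases are the *triangulations of $\Omega$*. For a point set, $C$ is the boundary of the convex hull. For a polygon with holes, $C$ is its boundary and $\Omega$ its interior. A *face of* $Y\in\mathcal J$ is a component of $\Omega$ after the edges of $Y$ are removed.

**Theorem 2** *For all $X,Y\in\mathcal J$ there is $Z\in\mathcal J$ such that $Y\subseteq Z$, $|Z|\ge|X|$, and every edge of $Z-Y$ lies in the convex hull of a connected union of at most three edges of $X$ and at most four edges of $Y$.*

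To prove it, we cut the edges of $X$ into pieces along $Y$. We then add edges to $Y$ until every piece either lies in a triangle or merely cuts off a corner. Section 3.1 shows that there are then enough edges, and Section 3.2 shows how to reach this state in two rounds.

### 3.1 Counting with chords

A *chord* of $Y$ is a segment whose interior lies in a face of $Y$, and each of whose ends is a point of $S$ or an interior point of an edge of $Y$. An end of the second kind is a *foot*. A chord with one foot is a *stub*, and a chord with two feet is a *bridge*. The two sides of an edge are its *banks*. A *chord system* is a finite set $\mathcal G$ of chords with disjoint interiors, no two of which have the same foot on the same bank.

Let $e\in E-Y$ cross no edge of $Y$. Note that $e$ can overlap a chord only by being equal to it. To *insert* $e$, we add it to $Y$, cut in two every chord that it crosses, and remove $e$ from $\mathcal G$ if it is present.

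The chords divide the faces of $Y$ into *cells*. Walk along the boundary of a cell $\phi$, keeping $\phi$ on the left. Break the walk into *links* at the points of $S$ and at the feet where it turns. Each link is a chord or a part of an edge of $C\cup Y$. A link is *idle* if it is a part of an edge and starts at a foot. Let $c(\phi)$ be the number of links that are not idle.

An idle link is preceded by a chord, and the outer boundary has at least three links. Hence $c(\phi)\ge2$. We call $\phi$ *thin* if it is simply connected and $c(\phi)=2$. Let $\nu$ be the number of thin cells, and define
$$\operatorname{rank}(Y,\mathcal G)=|Y|+|\mathcal G|-\nu.$$

**Lemma 1** *Adding a chord inside a thin cell divides it into two thin cells. Deleting a chord that borders a thin cell does not change the rank.*

**Proof** A new chord is traversed twice, and each of its feet creates only an additional idle link. So it raises $\sum c(\phi)$ by two. Since $c\ge2$ for every cell, the first statement follows.

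Suppose that a deletion merges a thin cell with another cell $\phi$. The merged cell has the same value of $c$ and the same number of holes as $\phi$. So $\nu$ drops by one. If the thin cell lies on both sides of the chord, then the new cell is not simply connected, and again $\nu$ drops by one. □

**Lemma 2** *Inserting an edge does not decrease the rank. Consequently, for $X,Y\in\mathcal J$, the pieces into which $Y$ cuts the edges of $X-Y$ form a chord system of $Y$ of rank at least $|X|$.*

**Proof** If the inserted edge $e$ is a chord, then the rank is unchanged. Otherwise, let $e$ cross $j$ chords, so that $|Y|+|\mathcal G|$ grows by $j+1$. The crossings divide $e$ into $j+1$ portions. Draw them one at a time, regarding an end that lies on a chord as a foot. It suffices to show that each portion raises $\nu$ by at most one.

Each end of a portion raises $\sum c(\phi)$ by exactly one. At a point of $S$, the new link that starts there is not idle. At a chord, the new link that starts there is idle, but a link along the chord is divided in two. If the portion does not separate its cell, then it changes only one cell. If it separates $\phi$ into two thin cells, then $\phi$ was simply connected with $c(\phi)=2+2-2$, so $\phi$ was thin. This proves the first statement.

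The set $X$ is a chord system of $\emptyset$. It has no feet and hence no thin cells, so its rank is $|X|$. Now insert the edges of $Y$. □

A *corner chord* is a bridge that cuts off from its face a triangle whose third vertex is in $S$.

**Lemma 3** *If every chord of $\mathcal G$ lies in a triangular face or is a corner chord, then $\operatorname{rank}(Y,\mathcal G)\le|Y|$.*

**Proof** We show that a face with $k$ chords has at least $k$ thin cells. A triangular face has $k+1$ simply connected cells whose values of $c$ sum to $3+2k$. So all but one of them are thin.

In any other face, assign to each chord the cell next to it inside the triangle that it cuts off. This cell is a triangle at the corner or a quadrilateral between two chords that cut off the same corner. In both cases it is thin. Different chords receive different cells. □

### 3.2 The exchange theorem

We consider polygonal paths inside a face of $Y$. A path may end on the boundary. It may also run along a bank, in which case we regard it as pushed slightly into the face. The *taut form* $\hat P$ of a path $P$ is the Euclidean shortest path homotopic to $P$ in the face, where touching the boundary is allowed. It can be computed in polynomial time [HS94]. We use three standard properties.

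**Fact.**

(a) $\hat P$ bends only at points of $S$ and lies in $\operatorname{conv}P$. The closed curve formed by $P$ and $\hat P$ has winding number zero about every point of $S$ that is not on it.

(b) If simple paths with ends in $S$ are disjoint except at their ends, then no two edges of their taut forms cross.

(c) If $P$ has its ends in $S$ and avoids the interior of a chord, then $\hat P$ does not cross that chord.

For (a) and (b), see [HS94, EKL06]. The reason for (b) is that shortest paths are unique in the universal cover of the face. Two that cross therefore have alternating ends, and the original paths would have to meet. For (c), tighten $P$ with the chord as an additional obstacle. The corners at its feet are convex, so the result bends only at points of $S$ and equals $\hat P$.

We also need one consequence of (a). Let $P$ be a simple path, possibly with equal ends, that lies in a closed half-plane and has a segment on the boundary line. Suppose that $\hat P$ meets $P$ only at the ends of $P$. The winding number of the closed curve is zero outside the half-plane, so it is $\pm1$ all along the inner side of $P$. The component of the complement of the curve on that side is called the *pocket* of $P$. It is simply connected, lies in $\operatorname{conv}P$, and contains no point of $S$.

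Now let $\mathcal G$ be a chord system of $Y$. Give each foot on an edge $uv$ an *anchor*, either $u$ or $v$, so that the feet anchored at $u$ precede those anchored at $v$ on the way from $u$ to $v$. The segment from a foot to its anchor is its *slide*. An end in $S$ is its own anchor.

**Lemma 4** *For any such choice of anchors, there is $Z\in\mathcal J$ with $Y\subseteq Z$ and $|Z|\ge\operatorname{rank}(Y,\mathcal G)$ such that every edge of $Z-Y$ lies in the convex hull of a connected set consisting of*

1. *at most three chords of $\mathcal G$ and four slides, or*
2. *at most two chords of $\mathcal G$, two slides and one edge of $Y$.*

*The set $Z$ can be computed in time polynomial in $n+|\mathcal G|$.*

**Proof** *Step 1: the first round.* For a chord $g=xy$ with anchors $a$ and $b$, let $P_g$ be the path $axyb$. These paths can be pushed apart so that they meet only at their ends. Among slides along one bank to the same anchor, the longer ones are drawn closer to the edge. By Fact (b), we may insert all new edges of the taut forms $\hat P_g$. Let $(Y_1,\mathcal G_1)$ be the result. Chords without feet have become edges.

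We claim that every $h\in\mathcal G_1$ separates its face of $Y_1$, and that one of the two parts is simply connected and lies in $\operatorname{conv}P_g$, where $g\in\mathcal G$ is the chord containing $h$. We denote this part by $R(h)$.

Suppose that $a$ and $b$ lie strictly on opposite sides of the line of $g$. In the universal cover, a lift of $g$ separates the ends of the lift of $P_g$. So $\hat P_g$ passes through a point $o$ of $g$, and it consists of the taut forms of $axo$ and $oyb$. One of these two paths contains $h$, and we call it $P$. If $a$ and $b$ are not on opposite sides, let $P=P_g$.

In either case, $P$ and $\hat P$ lie in a closed half-plane bounded by the line of $g$. So $\hat P$ does not cross $g$, and it does not overlap $g$ because $g$ has a foot. Nor does it contain an edge carrying a slide of $P$, because such an edge leaves the half-plane. Thus $P$ has a pocket. Its boundary consists of the *base* $P\cap g$ and parts of edges of $C\cup Y_1$.

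An edge of $Y_1$ that crosses the base enters the pocket. It cannot end there, cross another edge, or meet the base again. So it reaches a point of $S$ on the boundary of the pocket, and it separates the parts of the base on its two sides. Therefore, when $Y_1$ is removed from the pocket, the component next to $h$ is bounded only by $h$ and by edges. This proves the claim.

*Step 2: replacing bridges by stubs.* Scan the chords $h\in\mathcal G_1$ in order of decreasing area of $R(h)$. *Select* $h$ unless it lies in the region of a chord already selected. Every chord of $\mathcal G_1$ then lies in $h\cup R(h)$ for some selected $h$, apart from its ends.

The selected regions are disjoint. Indeed, if $h'$ is selected after $h$ in the same face, then $R(h)$ lies on one side of $h'$. It cannot lie in $R(h')$, because $R(h')$ would then have larger area.

For a selected stub with foot $x$, let $p(x)$ be its end in $S$. For a selected bridge $h=xy$, triangulate the polygon $R(h)$, and let $qxy$ be the triangle on $xy$. Its apex $q$ is in $S$. Put $p(x)=p(y)=q$. Each segment $p(x)x$ is either a stub or a part of the edge that carries $x$. Let $\Sigma$ be the set of those that are stubs. It is a chord system of $Y_1$.

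Each stub of $\Sigma$ has a *back region*, bounded only by the stub and by edges. For a selected stub $h$, it is $R(h)$. For a side of a triangle $qxy$, it is the part of $R(xy)$ beyond that side.

*Step 3: the second round.* Let $x$ be a foot of a selected chord $h$. The region $R(h)$ occupies the bank from $x$ to one endpoint of the edge. So a bank carries at most two feet of selected chords, and two such regions extend to opposite endpoints.

Consider a bank of an edge $f\in Y_1$ that carries a stub of $\Sigma$. Let $xx'$ be the part of the bank between the regions of the selected chords with feet on it. If there is only one such chord, then $x'$ is an endpoint of $f$, and we put $p(x')=x'$. Let $Q$ be the path $p(x)\,x\,x'\,p(x')$, drawn on the side of each stub opposite to its back region.

These paths are disjoint except at their ends, and they avoid the interiors of all stubs of $\Sigma$. Insert all new edges of their taut forms, and let $(Y_2,\mathcal G_2)$ be the result. By Fact (c), no edge of $Y_2$ crosses a stub of $\Sigma$.

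The path $Q$ lies in a closed half-plane bounded by the line of $f$. Its taut form does not contain $f$, because $\operatorname{conv}Q$ misses an endpoint of $f$. So $Q$ has a pocket. Let $U$ be the union of this pocket, the interiors of the one or two stubs on $Q$, and their back regions. Then $U$ is open and its boundary lies on edges of $C\cup Y_2$. Hence every face of $Y_2$ that meets $U$ is contained in $U$. Call such faces *small*. Insert edges to triangulate all small faces, and let $Z$ be the resulting edge set.

*Step 4: the number of edges.* Consider a chord of $\mathcal G_2$ in a face that is not small. It avoids the stubs of $\Sigma$ and their back regions, so it lies in one of the triangles $qxy$.

An edge of $Y_2$ that meets the interior of this triangle has no endpoint inside it and crosses neither $qx$ nor $qy$. So it ends at $q$ and crosses $xy$. Such edges divide the triangle into smaller triangles with apex $q$. A smaller triangle with a stub of $\Sigma$ as a side belongs to a small face. Our chord therefore lies in one whose two sides at $q$ are parts of edges, and it joins these two sides. Thus it is a corner chord.

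Lemma 3 now applies to $Z$ and its chord system. Together with Lemma 2, it gives $|Z|\ge\operatorname{rank}(Y,\mathcal G)$.

*Step 5: the position of the edges.* An edge inserted in Step 1 lies in some $\operatorname{conv}P_g$. An edge inserted in Step 3 for a bank of $f$ lies in
$$\operatorname{conv}(f\cup P_g\cup P_{g'}),$$
where $g,g'\in\mathcal G$ contain the selected chords with feet on that bank. (If there is only one, put $g'=g$.)

If $f\in Y$, then each of $P_g$ and $P_{g'}$ has a slide inside $f$. The union is of type 2.

Otherwise, $f$ belongs to $\hat P_k$ for some $k\in\mathcal G$, and $f$ crosses $g$ and $g'$. By Fact (c), either $k=g$ or a slide of $k$ passes over a foot of $g$. In the second case, the slide of that foot is contained in the slide of $k$, by the choice of anchors. So $P_g$ meets $P_k$ and adds at most one chord and one slide to it. The same holds for $P_{g'}$. Hence $P_k\cup P_g\cup P_{g'}$ is of type 1, and its convex hull contains $f$.

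Every step uses only a polynomial number of taut paths and polygon triangulations. □

**Proof of Theorem 2** Apply Lemma 4 to the chord system of Lemma 2. Enlarge each chord to its edge in $X$ and each slide to its edge in $Y$. □

### 3.3 A matching theorem with weights

Let $w$ be a pseudometric on $\operatorname{conv}S$. We call $w$ *projective* if $w(p,q)=w(p,x)+w(x,q)$ whenever $x$ lies on the segment $pq$. The weight of a segment is the distance between its ends.

Every norm is projective, and so is hyperbolic distance in the Klein model. Another example is the *crossing metric* of a finite set of lines, which counts the lines separating two points. (The points on a line are assigned to one fixed side of it.) The lines may have weights. The weight of a triangulation is then the expected number of edges crossed by a random query line from a given distribution.

**Lemma 5** *Let $w$ be projective, and let $\Gamma$ be a connected finite union of segments of total weight $\ell$. Every segment in $\operatorname{conv}\Gamma$ has weight at most $\ell$.*

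**Proof** Extending the segment does not decrease its weight. So we may assume that its ends lie on the boundary of a convex polygon $K$, possibly degenerate, whose at most four corners belong to $\Gamma$. Traversing $\Gamma$ twice gives a closed walk of weight at most $2\ell$. Shortcut it to a tour of the corners of $K$.

If the tour is not the boundary of $K$, then it uses both diagonals. By the triangle inequality at their crossing, the two missing sides weigh no more than the diagonals. So the perimeter of $K$ is at most $2\ell$. One of the two boundary paths between the ends of the segment therefore weighs at most $\ell$. □

From now on, a foot $x$ on an edge $uv$ is anchored at $u$ exactly when $w(u,x)\le w(x,v)$. By additivity, this choice is admissible in Lemma 4, and every slide weighs at most $\|Y\|/2$. If all chords weigh at most $t$, Lemmas 4 and 5 give
$$\|Z-Y\|\le3t+2\|Y\|.\tag{1}$$
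With Lemma 2 and Theorem 1, we obtain the following.

**Theorem 3** *For every projective $w$, the system $(E,\mathcal J)$ satisfies condition(3) with $\alpha=3$ and $\beta=2$. Hence $\Omega$ has a triangulation that can be perfectly matched with every other triangulation of $\Omega$ so that each of its edges weighs at most 24 times its partner.* □

### 3.4 The minimization problem

Theorem 3 uses an independent set of cardinality $r(t)$, which we do not know how to find. However, Lemma 4 needs only a chord system of rank at least $r(t)$, and its chords need not fit together into edges. We find such a system after connecting nearby components.

We assume that weights of segments between points of $S$ and crossing points of edges can be computed, added and compared in polynomial time. Only sums of a bounded number of weights are compared, so Euclidean lengths cause no difficulty. Fix $Y\in\mathcal J$ and $t\ge0$. Call an edge of $E$ *short* if it weighs at most $t$.

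**Lemma 6** *In polynomial time, we can find $Y_0\in\mathcal J$ with $Y\subseteq Y_0$ and $\|Y_0\|\le\|Y\|+t$ that has the following properties. The endpoints of a short edge, and all edges of $Y_0$ that it crosses, belong to one component of the graph $(S,C\cup Y_0)$. Two short edges that cross have the same component.*

**Proof** Put $\rho=\|Y\|+t$. Let $H$ consist of the edges of $E\cup C$ that weigh at most $\rho$ and cross no edge of $Y$. Give each segment the pair (weight, Euclidean length) as its *cost*, and compare costs lexicographically. Let $M$ be a minimum spanning forest of $H$, and put $Y_0=Y\cup(M\cap E)$.

Suppose that $ab,cd\in M$ cross at $o$. We may assume that $ao$ has the smallest cost among the four segments from $o$ to the endpoints. Consider the taut forms of $aoc$ and $aod$ in their face of $Y$. By Lemma 5, each of their edges weighs no more than the path it came from, and its Euclidean length is strictly smaller. Each of the two paths costs at most as much as $cd$. So $c$ and $d$ are joined in $H$ by edges cheaper than $cd$, a contradiction. Hence $Y_0\in\mathcal J$.

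Taking taut forms and using Lemma 5 also proves the following.

(∗) If two points of $S$ are joined within a face of $Y$ by a path of weight at most $\rho$, then they belong to the same component of $(S,C\cup Y_0)$.

Let $Y$ cut a short edge $e\notin Y$ into chords. For each such chord $g$, the path $P_g$ weighs at most $\rho$. By (∗), the endpoints of $e$ and the edges of $Y$ that it crosses belong to one component. Moreover, each point of $g$ is within $\rho/2$ of an anchor along $P_g$.

If an edge of $M$ crosses $g$, then the crossing is within $\rho/2$ of one of its endpoints, and (∗) applies. If a chord of another short edge crosses $g$, then the crossing is within $\rho/2$ of one of its anchors, and (∗) applies again. The remaining crossings between short edges lie on edges of $Y$ and are already covered. □

Let $\mathcal H$ be the set of all pieces into which $Y_0$ cuts the short edges outside $Y_0$. It has $O(n^3)$ members. Call a chord system *reduced* if it has no thin cell.

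**Lemma 7** *A largest reduced chord system of $Y_0$ contained in $\mathcal H$ can be found in polynomial time.*

**Proof** Discard every piece that creates a thin cell by itself. Say that two remaining pieces *conflict* if they cross, have the same foot on the same bank, or together create a thin cell. A thin cell borders at most two chords, and by Lemma 1 further chords cannot eliminate it. So the reduced systems are exactly the sets without conflicts.

By Lemma 6, each piece has both ends on one component $K$ of $(S,C\cup Y_0)$, and conflicting pieces have the same component. Draw $K$ alone on the sphere. Its faces are open disks, and conflicting pieces lie in the same disk. We may therefore treat each disk separately.

The ends of the pieces have a cyclic order along the boundary walk of the disk. Two segments cross at most once, so two pieces cross exactly when their four ends are distinct and alternate.

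Each piece $g$ divides the disk into two parts. For such a part $D$, let $F(g,D)$ be the largest size of a reduced system that contains $g$ and has its other members in $D$. Then
$$F(g,D)=1+\max\sum_iF(g_i,D_i).$$
Here the $g_i$ are pieces in $D$ that do not conflict with $g$, and $D_i$ is the part cut off by $g_i$ away from $g$. The boundary intervals of the $D_i$ must be disjoint, except that they may share ends in $S$.

Every reduced system has this form. Conversely, consider a system assembled in this way. The cells inside the $D_i$ are not thin, by induction. The cell between $g$ and the $g_i$ borders all of these pieces. If it were thin, then $g$ would have been discarded or would conflict with some $g_i$.

The maximum is a weighted interval scheduling problem, so all values of $F$ can be computed in polynomial time. The optimum for the disk is the largest value of $F(g,D)+F(g,D')-1$, where $D$ and $D'$ are the two parts of $g$. □

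**Theorem 4** *Let $S$ have no three collinear points, and let $w$ be projective and computable as above. A triangulation $T$ of $\Omega$ can be found in polynomial time such that, for every $k$, the $k$-th lightest edge of $T$ weighs at most 40 times the $k$-th lightest edge of any triangulation of $\Omega$.*

**Proof** We implement **Extend**$(Y,t)$. Compute $Y_0$ by Lemma 6 and a largest reduced system $\mathcal G$ by Lemma 7.

Let $X\in\mathcal J$ consist of $r(t)$ short edges. By Lemma 2, its pieces form a chord system of $Y_0$ of rank at least $r(t)$. By Lemma 1, deleting chords makes this system reduced without changing its rank. Therefore
$$\operatorname{rank}(Y_0,\mathcal G)=|Y_0|+|\mathcal G|\ge r(t).$$
Lemma 4 gives $Z\supseteq Y_0$ with $|Z|\ge r(t)$. By (1) and Lemma 6,
$$\|Z-Y\|\le3t+2(\|Y\|+t)=5t+2\|Y\|.$$
Now apply Theorem 1 with $\alpha=5$ and $\beta=2$. □

**Corollary 1** *Under the assumptions of Theorem 4, the triangulation $T$ is a 40-approximation simultaneously for the total weight, the largest weight, and every $\ell_q$ norm of the edge weights. One fortieth of its total weight is a lower bound for the minimum weight triangulation. This applies in particular to polygons with holes, and to every norm and every crossing metric.* □

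The corollary holds whether or not the constraints are counted, since they are common to all triangulations.

## 4 Conclusion and related work

We have shown that triangulations satisfy an exchange axiom lying between that of a constrained independence system and that of a matroid. It is strong enough for constant-factor minimization under every projective metric, with or without obstacles.

Exact minimization is NP-hard for point sets [MR08] and polynomial for simple polygons [Kli80]. For Euclidean point sets, Levcopoulos and Krznaric [LK98] obtained the first constant ratio, and Remy and Steger [RS09] gave a quasi-polynomial approximation scheme. A ratio of 4.575 was announced recently [Apx26].

The closest work is that of Raghvendra and Wessels [RW18]. For Euclidean point sets, they compare edges rank by rank and obtain the factor 21. They build one particular sequence of partial triangulations on nested grids. The idea of staying ahead of the optimum at every scale by an Euler-type count is theirs. Theorem 2 applies to every pair of independent sets and needs no metric.

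Sliding the end of a chord to a vertex is used for convex faces in [LK98, YY14] and for arcs on surfaces in [Hat91]. In a non-convex face, many slid chords may collapse onto the boundary when tightened. Steps 2 and 3 of Lemma 4 recover this loss. Combining a spanning forest with dynamic programming is an old heuristic [Lin87], and the recurrence in Lemma 7 adapts the one for circle graphs [Gav73].

The matched edges in Theorem 3 cannot also be required to cross or coincide. Every triangulation of a regular $n$-gon of unit radius has a diagonal $uv$ of length $\Omega(1)$. Cutting off the ear at $u$ and fanning from $v$ gives a triangulation whose only edge crossing $uv$ has length $O(1/n)$.

We do not know the best constants in Theorems 2 to 4. Har-Peled and Indyk [HI00] asked for an analogue for triangulations of their $(1+\epsilon)$-approximation for spanning trees under the crossing metric. Theorem 4 gives a constant factor, and we leave open whether an approximation scheme exists for all projective metrics.

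## References

[AAC+96] O. Aichholzer, F. Aurenhammer, S.-W. Cheng, N. Katoh, G. Rote, M. Taschwer, and Y.-F. Xu, *Triangulations intersect nicely*, Discrete & Computational Geometry, 16 (1996), pp. 339–359.

[Apx26] *A 4.575 approximation for Euclidean minimum-weight triangulation*, arXiv:2612.07305, 2026.

[CX95] S.-W. Cheng and Y.-F. Xu, *Constrained independence system and triangulations of planar point sets*, Proc. COCOON, 1995.

[EKL06] A. Efrat, S. Kobourov, and A. Lubiw, *Computing homotopic shortest paths efficiently*, Computational Geometry: Theory and Applications, 35 (2006), pp. 162–172.

[Gav73] F. Gavril, *Algorithms for a maximum clique and a maximum independent set of a circle graph*, Networks, 3 (1973), pp. 261–273.

[Hat91] A. Hatcher, *On triangulations of surfaces*, Topology and its Applications, 40 (1991), pp. 189–194.

[HI00] S. Har-Peled and P. Indyk, *When crossings count: approximating the minimum spanning tree*, Proc. 16th Symposium on Computational Geometry, 2000.

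[HS94] J. Hershberger and J. Snoeyink, *Computing minimum length paths of a given homotopy class*, Computational Geometry: Theory and Applications, 4 (1994), pp. 63–97.

[Kli80] G. Klincsek, *Minimal triangulations of polygonal domains*, Annals of Discrete Mathematics, 9 (1980), pp. 121–123.

[Lin87] A. Lingas, *A new heuristic for minimum weight triangulation*, SIAM Journal on Algebraic and Discrete Methods, 8 (1987), pp. 646–658.

[LK98] C. Levcopoulos and D. Krznaric, *Quasi-greedy triangulations approximating the minimum weight triangulation*, Journal of Algorithms, 27 (1998), pp. 303–338.

[LNRW10] G. Lin, C. Nagarajan, R. Rajaraman, and D. Williamson, *A general approach for incremental approximation and hierarchical clustering*, SIAM Journal on Computing, 39 (2010), pp. 3633–3669.

[MR08] W. Mulzer and G. Rote, *Minimum-weight triangulation is NP-hard*, Journal of the ACM, 55 (2008).

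[RS09] J. Remy and A. Steger, *A quasi-polynomial time approximation scheme for minimum weight triangulation*, Journal of the ACM, 56 (2009).

[RW18] S. Raghvendra and M. Wessels, *A grid-based approximation algorithm for the minimum weight triangulation problem*, Proc. SODA, 2018; arXiv:1706.03263.

[YY14] A. Yousefi and N. Young, *On a linear program for minimum-weight triangulation*, SIAM Journal on Computing, 43 (2014), pp. 25–51.
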